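# An Exact Weight-Free Continuous Optimization Approach to Drift Counteraction Optimal Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— Drift counteraction optimal control (DCOC) seeks inputs that keep a system in a prescribed set for as long as possible. For finite-horizon discrete-time problems, Tang, Li, Kolmanovsky and Zidek proposed a nonlinear program with exponentially weighted slacks. They asserted that it is exact for sufficiently steep weights under second-order and sensitivity assumptions. This paper gives a program with one auxiliary variable and no weights that is exact for all continuous dynamics and constraint functions and all compact input sets. It requires only an upper bound on the constraint values, and every feasible point within 1/2 of its optimal value solves the DCOC problem. For smooth convex data with a strict feasibility margin, approximate stationarity suffices, with an explicit tolerance. Given a bound on the drift per step, we also determine, for arbitrary positive weights, the exact worst-case measure of the constraint offsets at which the weighted program loses at least a given number of steps. An example shows that exponential weighting can fail for every value of its parameter even when the earlier assumptions hold.**

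## I. Introduction

A system with limited actuation or fuel may be unable to remain in its operating region forever. Drift counteraction optimal control (DCOC) then asks for inputs that postpone the first constraint violation as far as possible [1]. The number of steps completed before that violation is called the *time-before-exit*. Applications include satellite life extension [2] and spacecraft pointing after actuator failures [3].

In discrete time, DCOC has an exact mixed-integer programming (MIP) formulation, due to Zidek, Bemporad and Kolmanovsky [4]. It can also be solved by bisection over feasibility problems, as in quasiconvex optimization [5, Sec. 4.2.5]. To obtain a single continuous problem, Tang, Li, Kolmanovsky and Zidek [6] introduced a nonlinear programming (NLP) formulation in which the slack at time $k$ has weight $\theta^{N-k}$. This adapts an idea from minimum-time control [7]. Their main theorem asserts exactness for all large $\theta$, under a strong second-order condition and a sensitivity bound uniform in $\theta$. The extended version [3] allows time-varying constraints under the same assumptions.

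Related results provide exact weights for linear minimum-time problems [8], lexicographic linear programs [9], and convex prioritized control problems [10]. In each case the weights depend on the instance. Pfeiffer and Pham [11] use a continuous time variable inside smooth step-function weights and recover minimum-time control in a limit. This is the closest precedent known to us for the auxiliary variable used below.

In this paper, a continuous time variable shifts a fixed relaxation profile along the horizon. The results are as follows.

1. The resulting NLP is exact for continuous data and a compact input set, given an upper bound on the constraint values. No weights, constraint qualifications or second-order conditions are needed, and an optimality gap of $1/2$ is allowed (Theorem 1).
2. Its local solutions are characterized completely. They all solve the DCOC problem under the star-shapedness condition used in [6] (Theorem 2). For smooth convex data with a strict feasibility margin, so do its approximately stationary points (Theorem 3).
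3. For the weighted formulation, we find the sharp bound on the measure of the constraint offsets at which $\ell$ or more steps can be lost. With horizon $N$, drift at most $D$ per step, and the weights of [6], this measure is less than $(N-\ell)D\theta^{-\ell}$ (Theorem 4).

We also show that the main theorem of [6], [3] does not hold as stated. Moreover, no fixed continuous cost on the slacks is exact for all instances, which is why we change the constraints.

Section II states the problem and the earlier formulations. Section III contains the new formulation and the theorems. Section IV gives the sharpness construction and the counterexamples, and Section V concludes.

## II. Drift Counteraction Optimal Control

Let the dynamics and the prescribed set be

$$x_{k+1}=f_d(x_k,u_k),\qquad u_k\in U, \tag{1}$$

$$X=\{x\in\mathbb R^{n_x}: H(x)\le h\}. \tag{2}$$

Throughout, $f_d$ and $H:\mathbb R^{n_x}\to\mathbb R^{n_h}$ are continuous and $U\subset\mathbb R^{n_u}$ is nonempty and compact. The initial state $x_0\in X$ and the horizon $N\ge1$ are fixed. We write $[t]_+=\max\{t,0\}$.

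The states are regarded as functions of $\mathbf u=(u_0,\dots,u_{N-1})\in\mathcal U=U^N$. Define the continuous functions

$$c_{kj}(\mathbf u)=H_j(x_k)-h_j,\qquad c_k=\max_j c_{kj},\qquad g_k=\max_{0\le i\le k}c_i .$$

Here $c_0\le0$ is a constant. The time-before-exit and the DCOC problem are

$$\kappa(\mathbf u)=\max\{k\le N: g_k(\mathbf u)\le0\},\qquad \kappa^*=\max_{\mathbf u\in\mathcal U}\kappa(\mathbf u). \tag{3}$$

Let $F_k=\{\mathbf u\in\mathcal U:\kappa(\mathbf u)\ge k\}$.

For $M>0$ and positive weights $w_k$, the earlier formulations have the form

$$\min_{\mathbf u\in\mathcal U,\ \varepsilon}\ \sum_{k=0}^N w_k\varepsilon_k \tag{4a}$$

$$\text{subject to } 0\le\varepsilon_0\le\dots\le\varepsilon_N, \tag{4b}$$

$$H(x_k)\le h+\mathbf 1M\varepsilon_k,\quad k=0,\dots,N. \tag{4c}$$

The MIP of [4] has binary $\varepsilon_k$, unit weights and large $M$. The NLP of [6] has real $\varepsilon_k$ and $w_k=\theta^{N-k}$ with $\theta>1$. From now on the slacks are real, and $Z$ denotes the feasible set of (4).

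Suppose that $h$ is replaced by $h+s\mathbf 1$, where $s\ge c_0$. For fixed $\mathbf u$, the unique optimal slacks are $\varepsilon_k=[g_k(\mathbf u)-s]_+/M$. Thus (4) amounts to minimizing

$$J(\mathbf u,s)=\sum_{k=1}^N w_k\,[g_k(\mathbf u)-s]_+ \tag{5}$$

over $\mathcal U$. The nominal problem has $s=0$.

The analysis in [6] uses an auxiliary problem that fixes $\varepsilon_k=\eta_k$ for $k\le\kappa^*$ and minimizes the rest of the cost. It assumes the strong second-order sufficient conditions at $\eta=0$. It also assumes that the derivatives of the remaining optimal slacks with respect to $\eta$ are bounded uniformly in $\theta$. Both assumptions involve the unknown $\kappa^*$. The next formulation needs neither.

## III. Weight-Free Continuous Optimization Approach to DCOC

### A. Formulation and Global Solutions

Let $\psi(t)=8[t]_+^3$. We study the problem

$$\max_{\mathbf u\in\mathcal U,\ \tau}\ \tau \tag{6a}$$

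$$\text{subject to } 0\le\tau\le N+\tfrac12, \tag{6b}$$

$$H(x_k)\le h+\mathbf 1M\psi(k-\tau),\quad k=1,\dots,N. \tag{6c}$$

The state constraints are imposed exactly up to time $\tau$ and are relaxed afterwards. One real variable replaces the $N+1$ slacks of (4). Since $\psi$ is $C^2$, the functions in (6) are $C^2$ whenever $f_d$ and $H$ are. The constant $M$ plays the same role as in the MIP.

*Assumption 1:* $M>0$ and $c_k(\mathbf u)\le M$ for all $\mathbf u\in\mathcal U$ and $k=1,\dots,N$.

Such an $M$ always exists by compactness. If none is known, one can describe $X$ by the inequalities $\tanh(H_j(x)-h_j)\le0$ and take $M=1$.

**Theorem 1:** Under Assumption 1, problem (6) has a global maximizer, and its optimal value satisfies

$$\kappa^*+\tfrac12\le\tau^*<\kappa^*+1.$$

Every feasible point $(\mathbf u,\tau)$ with $\tau\ge\tau^*-\frac12$ satisfies $\kappa(\mathbf u)=\lfloor\tau\rfloor=\kappa^*$. In particular, its relaxations $\psi(k-\tau)$ vanish for all $k\le\kappa^*$, and $\mathbf u$ solves the DCOC problem (3).

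The proof rests on an explicit description of the feasible set. Define

$$T(\mathbf u)=\begin{cases}N+\frac12, & \kappa(\mathbf u)=N,\\[2pt] p-\frac12\big(c_p(\mathbf u)/M\big)^{1/3}, & p=\kappa(\mathbf u)+1\le N.\end{cases} \tag{7}$$

**Lemma 1:** Under Assumption 1, $(\mathbf u,\tau)$ is feasible for (6) if and only if $\mathbf u\in\mathcal U$ and $0\le\tau\le T(\mathbf u)$. Moreover, $\kappa(\mathbf u)+\frac12\le T(\mathbf u)<\kappa(\mathbf u)+1$.

*Proof:* If $\kappa(\mathbf u)=N$, then (6c) holds for every $\tau$ and the claims follow. Otherwise let $p=\kappa(\mathbf u)+1$. Then $0<c_p(\mathbf u)\le M$, which gives the bounds on $T$.

The constraint (6c) at time $p$ is equivalent to $\tau\le T(\mathbf u)$. For such $\tau$, the constraints at times $k<p$ hold because $c_k(\mathbf u)\le0$. Those at times $k>p$ hold strictly, because $k-\tau>1$ and hence $M\psi(k-\tau)>8M$. The upper bound in (6b) follows from $T(\mathbf u)<p\le N$. ∎

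*Proof of Theorem 1:* The feasible set is compact, and it is nonempty by Lemma 1, so a maximizer exists. The lemma gives $\tau^*=\max_{\mathbf u}T(\mathbf u)$ and hence the bounds on $\tau^*$. If $(\mathbf u,\tau)$ is feasible and $\tau\ge\tau^*-\frac12$, then

$$\kappa^*\le\tau\le T(\mathbf u)<\kappa(\mathbf u)+1\le\kappa^*+1.$$

Since $\kappa(\mathbf u)$ and $\kappa^*$ are integers, the claims follow. ∎

By Lemma 1, every feasible point certifies $\kappa(\mathbf u)\ge\lfloor\tau\rfloor$. By Theorem 1, a continuous secondary cost with values in $[0,\frac12]$, such as scaled fuel use, can be subtracted from (6a) without losing exactness. The proofs use only continuity of the $c_{kj}$, so they also cover the time-varying constraints of [3].

### B. Local and Approximate Solutions

NLP solvers generally return local solutions or approximately stationary points. To describe these, consider for $1\le p\le N$ the problem of reducing the violation at time $p$ while respecting all earlier constraints:

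$$\min\{c_p(\mathbf v):\mathbf v\in F_{p-1}\}. \tag{8}$$

When $f_d,H$ are $C^1$ and $U$ is convex, we call a feasible point $(\mathbf u,\tau)$ of (6) *$\delta$-stationary* if there are multipliers $\mu_{kj}\ge0$ such that

$$\sum_{k,j}\mu_{kj}\big(M\psi(k-\tau)-c_{kj}(\mathbf u)\big)\le\delta, \tag{9a}$$

$$\sum_{k,j}\mu_{kj}\nabla c_{kj}(\mathbf u)^\top(\mathbf v-\mathbf u)\ge-\delta\quad\text{for all }\mathbf v\in\mathcal U, \tag{9b}$$

$$M\sum_{k,j}\mu_{kj}\psi'(k-\tau)\ge1-\delta\quad\text{if }\tau<N. \tag{9c}$$

Every Karush–Kuhn–Tucker (KKT) point is $0$-stationary.

*Assumption 2:* There is $z^*=(\mathbf u^*,\varepsilon^*)\in Z$, with $\varepsilon_k^*=0$ for $k\le\kappa^*$, such that for each $z\in Z$ we have $z+r(z^*-z)\in Z$ for all sufficiently small $r\ge0$.

This is Assumption 3 of [6] with a center that solves (3), which is what the local guarantee of [6] requires. It holds, for example, if $f_d$ is affine and $U$ and the components of $H$ are convex.

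**Theorem 2:** Let Assumption 1 hold.

(a) A feasible point $(\mathbf u,\tau)$ is a local maximizer of (6) if and only if $\tau=T(\mathbf u)$ and either $\kappa(\mathbf u)=N$ or $\mathbf u$ is a local minimizer of (8) with $p=\kappa(\mathbf u)+1$. Hence all local maximizers solve (3) if and only if none of the problems (8) with $p\le\kappa^*$ has a local minimizer of positive value.

(b) Under Assumption 2, every local maximizer of (6) solves (3). If, in addition, $f_d,H$ are $C^1$ and $U$ is convex, then so does every $0$-stationary point.

*Proof:* (a) By Lemma 1, $(\mathbf u,\tau)$ is a local maximizer exactly when $\tau=T(\mathbf u)$ and $\mathbf u$ locally maximizes $T$ on $\mathcal U$. For the necessity of the second condition, suppose that $\mathbf v^n\to\mathbf u$ with $T(\mathbf v^n)>\tau$. Then $(\mathbf v^n,\min\{T(\mathbf v^n),\tau+1/n\})$ are better feasible points converging to $(\mathbf u,\tau)$.

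If $\kappa(\mathbf u)=N$, then $T(\mathbf u)$ is maximal. Otherwise let $p=\kappa(\mathbf u)+1$, and take $\mathbf v\in\mathcal U$ so close to $\mathbf u$ that $c_p(\mathbf v)>0$. If $\mathbf v\notin F_{p-1}$, then $T(\mathbf v)<p-1<T(\mathbf u)$. If $\mathbf v\in F_{p-1}$, then by (7), $T(\mathbf v)\le T(\mathbf u)$ is equivalent to $c_p(\mathbf v)\ge c_p(\mathbf u)$. This proves the first statement. The second follows because a point of $F_{p-1}$ has time-before-exit $p-1$ exactly when $c_p$ is positive there.

(b) Let $(\mathbf u,\tau)$ be feasible with $p=\kappa(\mathbf u)+1\le\kappa^*$. Set $\varepsilon_k=0$ for $k<p$, $\varepsilon_p=c_p(\mathbf u)/M$, and $\varepsilon_k=1$ for $k>p$. Then $(\mathbf u,\varepsilon)\in Z$. With $\mathbf d=\mathbf u^*-\mathbf u$, Assumption 2 gives, for small $r>0$,

$$\mathbf u+r\mathbf d\in F_{p-1},\qquad c_p(\mathbf u+r\mathbf d)\le(1-r)c_p(\mathbf u). \tag{10}$$

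By (a), $(\mathbf u,\tau)$ is not a local maximizer.

Suppose that it is $0$-stationary. By (9a), only active constraints have positive multipliers. Since $\tau<p$, no constraint with $k>p$ is active.

An active constraint with $k<p$ has $c_{kj}(\mathbf u)=0$ and $\psi'(k-\tau)=0$, and (10) gives $\nabla c_{kj}(\mathbf u)^\top\mathbf d\le0$. An active constraint with $k=p$ has $c_{pj}(\mathbf u)=c_p(\mathbf u)$, and (10) gives $\nabla c_{pj}(\mathbf u)^\top\mathbf d\le-c_p(\mathbf u)<0$. By (9c), some $\mu_{pj}$ is positive. This contradicts (9b) at $\mathbf v=\mathbf u^*$. ∎

The criterion in (a) does not involve the trajectory after its first violation. It is also unchanged by the $\tanh$ transformation above. For convex data, part (b) has a quantitative version.

**Theorem 3:** Let Assumption 1 hold. Let $f_d$ be affine, $U$ convex, and the components of $H$ convex and $C^1$. Suppose that some $\hat{\mathbf u}\in\mathcal U$ satisfies $c_k(\hat{\mathbf u})\le-\sigma$ for $1\le k\le\kappa^*$, where $0<\sigma\le M$. Then every local maximizer of (6) is a KKT point, and every $\delta$-stationary point with

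$$0\le\delta\le\tfrac18(\sigma/M)^{1/3}$$

solves (3).

*Proof:* All $c_{kj}$ are convex. At a feasible point with $\tau>0$, consider the direction $(\hat{\mathbf u}-\mathbf u,-\Delta)$ with $\Delta>0$. The derivative of $c_{kj}(\mathbf u)-M\psi(k-\tau)$ along it is

$$\nabla c_{kj}(\mathbf u)^\top(\hat{\mathbf u}-\mathbf u)-M\psi'(k-\tau)\Delta .$$

For an active constraint with $k\le\tau$, we have $k\le\kappa^*$ and $c_{kj}(\mathbf u)=0$, so this derivative is at most $-\sigma$. For $k>\tau$ it is negative once $\Delta$ is large. At $\tau=0$ no constraint in (6c) is active. Hence the Mangasarian–Fromovitz condition, relative to the convex set $\mathcal U$, holds at every feasible point. This proves the first claim.

Now put $\alpha=(\sigma/M)^{1/3}\le1$, and suppose that a $\delta$-stationary point has $\kappa(\mathbf u)<\kappa^*$. Then $\tau<\kappa^*\le N$ by Lemma 1. Convexity, (9a) and (9b) give

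$$\sum_{k,j}\mu_{kj}\big(M\psi(k-\tau)-c_{kj}(\hat{\mathbf u})\big)\le2\delta. \tag{11}$$

Write $t=[k-\tau]_+$. For $k\le\kappa^*$, the arithmetic–geometric mean inequality shows that the factor multiplying $\mu_{kj}$ in (11) is at least

$$M(4t^3+4t^3+\alpha^3)\ge3\cdot16^{1/3}M\alpha t^2\ge7M\alpha t^2.$$

For $k>\kappa^*$ we have $t>1$, and the factor is at least $M(8t^3-1)\ge7M\alpha t^2$. Since $\psi'(k-\tau)=24t^2$, (9c) and (11) yield

$$2\delta\ge\tfrac7{24}\alpha(1-\delta)\ge\tfrac{49}{192}\alpha>\tfrac14\alpha .$$

This contradicts $\delta\le\alpha/8$. ∎

For nonconvex data, (6) may have suboptimal local solutions. The next result shows that when they form an isolated set in the following sense, the formulation of [6] has suboptimal local solutions too.

**Proposition 1:** Let Assumption 1 hold, let $1\le p\le\kappa^*$, and let $O$ be relatively open in $\mathcal U$. Suppose that $c_p$ has a positive minimum $\beta$ over $F_{p-1}\cap\overline O$, attained only in $O$. Then for $w_k=\theta^{N-k}$ and all large $\theta$, problem (4) has a local minimizer that does not solve (3).

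*Proof:* Let $\mathbf u^\theta$ minimize $J(\cdot,0)$ over $\overline O$. Comparing it with a point attaining $\beta$ and dividing by $\theta^{N-p}$ gives

$$\theta[g_{p-1}(\mathbf u^\theta)]_++[g_p(\mathbf u^\theta)]_+\le\beta+\frac{M}{\theta-1}.$$

Every cluster point as $\theta\to\infty$ therefore lies in $F_{p-1}\cap\overline O$ and has $c_p\le\beta$. It thus has $c_p=\beta$ and lies in $O$. By compactness, $\mathbf u^\theta\in O$ and $c_p(\mathbf u^\theta)>0$ for all large $\theta$. With its optimal slacks, $\mathbf u^\theta$ is then a local minimizer of (4), and $\kappa(\mathbf u^\theta)<p\le\kappa^*$. ∎

### C. The Sharp Guarantee for Weighted Formulations

We now determine what (4) guarantees under continuity and compactness alone. Let $D>0$ bound the drift per step:

$$c_{k+1}(\mathbf u)-c_k(\mathbf u)\le D\qquad(\mathbf u\in\mathcal U,\ 0\le k<N).$$

Put $W_k=\sum_{i=k}^Nw_i$, and replace $h$ by $h+s\mathbf 1$ in both (3) and (4). For $1\le\ell\le N-1$, let $E_\ell$ be the set of offsets $s\ge c_0$ at which some global minimizer of (4) falls at least $\ell$ steps short of the maximum time-before-exit. Thus (4) is exact precisely for the offsets outside $E_1$. Lebesgue measure is denoted by $|\cdot|$.

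**Theorem 4:** For all positive weights, all $M>0$ and $1\le\ell\le N-1$,

$$|E_\ell|\le D\sum_{k=\ell}^{N-1}\frac{W_{k+1}}{W_{k-\ell+1}}. \tag{12}$$

For every choice of $N$, $\ell$, $D$ and the weights, equality is attained by a system for which (4) is a linear program. For $w_k=\theta^{N-k}$ with $\theta>1$, the right-hand side is less than $(N-\ell)D\theta^{-\ell}$.

For a single penalty parameter and a fixed objective, exactness at almost every perturbation goes back to Clarke's calmness theorem [12]; see also Burke [13]. We use the familiar envelope argument (cf. [14]) on all the time levels together, which gives the sharp constant.

*Proof:* Let $m_k=\min_{\mathcal U}g_k$ and $V(s)=\min_{\mathcal U}J(\cdot,s)$. The function $V$ is Lipschitz and nonincreasing, and it vanishes for $s\ge m_N$. The maximum time-before-exit equals $k$ on $[m_k,m_{k+1})$.

A loss of $\ell$ steps is impossible for $s<m_\ell$. No loss occurs for $s\ge m_N$, since minimizers then have zero cost. Hence $E_\ell$ is the disjoint union of the sets

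$$B_k=\{s\in[m_k,m_{k+1}):\ g_{k-\ell+1}(\mathbf u)>s\text{ for some minimizer }\mathbf u\text{ of }J(\cdot,s)\}$$

for $\ell\le k\le N-1$. These sets are measurable. Indeed, for each $n$ the conditions $s\in[m_k,m_{k+1}]$, $J(\mathbf u,s)=V(s)$ and $g_{k-\ell+1}(\mathbf u)\ge s+1/n$ define a compact set of pairs $(\mathbf u,s)$, whose projection is compact.

Write $A_k=W_{k-\ell+1}$. Let $s\in B_k$, and let $\mathbf u$ be a minimizer as in the definition of $B_k$. Then $g_i(\mathbf u)>s$ for every $i\ge k-\ell+1$. For small $r>0$ it follows that

$$V(s+r)\le J(\mathbf u,s+r)\le V(s)-rA_k .$$

Thus $-V'\ge A_k$ almost everywhere on $B_k$.

A minimizer of $g_k$ has $g_i\le m_k$ for $i\le k$, and $g_i\le m_k+(i-k)D$ for $i>k$. Integrating $-V'$ over $[m_k,m_N]$ therefore gives

$$\sum_{i=k}^{N-1}A_i|B_i|\le V(m_k)\le D\sum_{i=k+1}^N(i-k)w_i=D\sum_{i=k}^{N-1}W_{i+1}.$$

In other words, $S_k=\sum_{i=k}^{N-1}(A_i|B_i|-DW_{i+1})\le0$ for $\ell\le k\le N-1$. Set $S_N=0$. Since $A_k$ decreases in $k$, summation by parts gives

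$$|E_\ell|-D\sum_{k=\ell}^{N-1}\frac{W_{k+1}}{A_k}=\sum_{k=\ell}^{N-1}\frac{S_k-S_{k+1}}{A_k}=\frac{S_\ell}{A_\ell}+\sum_{k=\ell+1}^{N-1}S_k\Big(\frac1{A_k}-\frac1{A_{k-1}}\Big)\le0 .$$

This proves (12). For exponential weights, $W_k=1+\theta W_{k+1}$, so each ratio in (12) is less than $\theta^{-\ell}$. The case of equality is constructed in Section IV-B. ∎

Theorem 4 applies to every $\theta>1$, including the value $1.6$ used in [6]. It also identifies the best weights. For $\ell=1$, the arithmetic–geometric mean inequality shows that the right-hand side of (12) is at least

$$(N-1)D\,(w_N/W_1)^{1/(N-1)},$$

with equality exactly when $W_1,\dots,W_N$ form a geometric sequence. Guaranteeing $|E_1|\le\gamma$ for all systems with drift bound $D$ therefore requires

$$W_1/w_N\ge\big((N-1)D/\gamma\big)^{N-1}.$$

By contrast, (6) is exact at every offset for which $M$ satisfies Assumption 1.

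## IV. Analytical Examples

### A. A Model with Prescribed Constraint Values

Let $y:\mathbb R^{n_u}\to\mathbb R^N$ and $\rho:\mathbb R^{n_u}\to\mathbb R$ be polynomial maps, and let $c_0\le0$. Let $R$ be the shift $R(\xi^1,\dots,\xi^N)=(\xi^2,\dots,\xi^N,0)$, and let $e_1$ be the first unit vector. For the state $x=(q,\xi)\in\mathbb R\times\mathbb R^N$, define

$$f_d(x,u)=\big(0,\ R\xi+q\,y(u)+(1-q)\rho(u)e_1\big). \tag{13}$$

Take $H(x)=\xi^1$, $h=0$ and $x_0=(1,c_0e_1)$. This system is polynomial and time-invariant, and its constraint values are

$$c_1(\mathbf u)=y_1(u_0),\qquad c_k(\mathbf u)=y_k(u_0)+\rho(u_{k-1})\quad(2\le k\le N).$$

All examples below use (13) with a compact convex $U$, so they lie in the setting of [6].

### B. Equality in Theorem 4

Put $a_\ell=0$ and, for $\ell\le p\le N-1$,

$$b_p=DW_{p+1}/W_{p-\ell+1}\in(0,D),\qquad a_{p+1}=a_p+b_p .$$

Then $a_N$ equals the right-hand side of (12). Define $P^\ell,\dots,P^N\in\mathbb R^N$ by

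$$P_i^p=a_{\min\{i+\ell,\,p\}}+D[i-p]_+ .$$

Let $U$ be their convex hull, and take $y(v)=v$, $\rho=0$ and $c_0=0$. Then (4) is a linear program.

Each sequence $0,P_1^p,\dots,P_N^p$ has increments in $[0,D]$. Hence the drift bound holds and $g_i=c_i$. For $\ell\le k\le N$ we have $P_k^p\ge a_k$ for all $p$, with equality at $p=k$. Thus $m_k=a_k$.

Fix $\ell\le k\le N-1$ and $s\in[a_k,a_{k+1})$, and put $n=k-\ell+1$. The affine function

$$\Lambda(v)=\sum_{i=n}^Nw_i(v_i-s)$$

satisfies $\Lambda(u_0)\le J(\mathbf u,s)$. Equality holds at $u_0=P^N$, because $P_i^N\le s$ for $i<n$ and $P_i^N>s$ for $i\ge n$. Furthermore,

$$\Lambda(P^{p+1})-\Lambda(P^p)=b_pW_{\max\{n,\,p-\ell+1\}}-DW_{\max\{n,\,p+1\}} .$$

If $n\le p+1$, this difference is at most $b_pW_{p-\ell+1}-DW_{p+1}=0$. Otherwise it equals $(b_p-D)W_n<0$. So $P^N$ minimizes $\Lambda$ on $U$, and every input sequence with $u_0=P^N$ minimizes $J(\cdot,s)$.

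Such a sequence has time-before-exit $k-\ell$, whereas the maximum is $k$. Hence $[0,a_N)\subset E_\ell$, which completes the proof of Theorem 4.

The loss does not depend on how ties are broken. If all $b_p$ are multiplied by a factor slightly less than one, all the differences above become negative. Then $u_0=P^N$ at every minimizer, on a set of offsets whose measure is arbitrarily close to the bound.

### C. Failure of Exponential Weighting under the Earlier Assumptions

Take $N=3$, $U=[-1,1]$, $c_0=-1$, any $M\ge8$, and

$$y(v)=(v^7,\ 2+v^4,\ 7-v^2-v^3),\qquad\rho(v)=v^2 .$$

Then $c_1\le1$, $2\le c_2\le4$ and $5\le c_3\le8$. Hence $\kappa^*=1$, attained exactly when $u_0\le0$. For $w_k=\theta^{3-k}$, the cost $J(\mathbf u,0)$ equals, up to a constant,

$$\theta^2[u_0^7]_++G(u_0)+\theta u_1^2+u_2^2,\qquad G(v)=\theta v^4-v^2-v^3. \tag{14}$$

Fix any $\theta>1$, and let $t\in(0,\frac12)$ solve $4\theta t^2+3t=2$. Since $G'(v)=v(4\theta v^2-3v-2)$, the only local minimizer of $G$ on $[-1,0]$ is $-t$. Also $G''(-t)=t(8\theta t+3)>0$. The auxiliary problem of [6], with $\varepsilon_0=\varepsilon_1=0$, therefore has exactly one local minimizer, at $\mathbf u=(-t,0,0)$.

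The only inequalities active there are the state constraints at times $2$ and $3$. Their multipliers are $\theta/M$ and $1/M$. Their gradients and those of the two equalities are linearly independent. The reduced Hessian is $\operatorname{diag}(G''(-t),2\theta,2)/M$, which is positive definite. So the strong second-order sufficient conditions hold.

The state constraints at times $0$ and $1$ are inactive, so small changes of $\eta$ leave the optimal $\varepsilon_2$ and $\varepsilon_3$ unchanged. The sensitivity assumption therefore holds with all derivatives equal to zero.

However, replacing $u_0=-t$ by $u_0=t$ changes (14) by

$$\theta^2t^7-2t^3=t^3\big((\theta t^2)^2-2\big)<0,$$

because $\theta t^2<\frac12$. Hence, for every $\theta>1$, every global minimizer of (4) has $u_0>0$ and time-before-exit $0$. This contradicts Theorem 1 of [6] and of [3].

The step that fails is Lemma 1 of [6]. The exact penalty theorem used there preserves a regular local minimizer, but it does not exclude better minimizers elsewhere.

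For the same system, (8) with $p=1$ minimizes $u_0^7$ over $[-1,1]$ and has no local minimizer of positive value. By Theorem 2(a), every local maximizer of (6) solves the DCOC problem.

### D. Other Costs on the Slacks

Take $N=2$, $U=[0,1]$, $M=1$, $c_0=0$, $\rho=0$, and

$$y(v)=(\beta v,\ 1-v+\beta v),\qquad 0\le\beta<1.$$

Replace (4a) by a continuous cost $\Phi(\varepsilon)$ that does not depend on $\beta$. Suppose that for every $\beta$ a global minimizer exists and all global minimizers solve (3).

For $\beta>0$, solving (3) requires $u_0=0$. The optimal cost is therefore

$$\Phi_1=\min\{\Phi(\varepsilon):0\le\varepsilon_0\le\varepsilon_1\le\varepsilon_2,\ \varepsilon_2\ge1\}.$$

For $\beta=0$, solving (3) requires $u_0=1$. A feasible point with $u_0=0$ and cost $\Phi_1$ is then not optimal, so some $\varepsilon^\circ$ satisfying (4b) has $\Phi(\varepsilon^\circ)<\Phi_1$.

For small $\beta>0$, the choice $u_0=1$, $\varepsilon=\varepsilon^\circ+\beta\mathbf 1$ is feasible and costs less than $\Phi_1$. This is a contradiction. Thus no continuous cost on the slacks is exact throughout this family, while (6) is exact for every $\beta$ with $M=1$.

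## V. Conclusions

For continuous data and a compact input set, finite-horizon DCOC is solved exactly by an NLP with one auxiliary variable and no weights, given a bound on the constraint values. Exactness survives an optimality gap of $1/2$. It extends to local solutions under star-shapedness, and to approximately stationary points for smooth convex data with a strict margin. For weighted slack formulations, we found the exact worst-case measure of the offsets at which a given loss occurs, and showed that the previously used assumptions do not ensure exactness.

Unlike (4), the new program is not convex even for convex data, although its KKT points then solve the DCOC problem when the data are smooth. The results here are theoretical, and a comparison of solver times remains to be made.
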